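# Constraint-Coupled Distributed Optimization Under Minimal Connectivity: a Lazy Response and Level Tracking Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that minimize a sum of private convex costs, subject to private constraints and to convex inequalities that couple all of them. Notarnicola and Notarstefano proved that, on a fixed connected graph, a relaxation-based algorithm recovers optimal solutions without averaging its iterates. We obtain the same conclusion on every time-varying network on which average consensus converges. For undirected links, this only requires that no group of agents be cut off forever, a condition that is also necessary. Links may follow any deterministic schedule, stay silent for arbitrarily long periods, or fail permanently. The new algorithm needs neither smoothness nor strict convexity. It uses no identifiers, no bound on the network size and no bound on the Lagrange multipliers. Up to logarithmic factors, its cost error and constraint violation decay as $n^{-1/2}$, where $n$ counts how many times the network has mixed. We also show that the original algorithm can fail under this connectivity condition with three agents.

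## I. Introduction

In a constraint-coupled problem, each agent owns a decision variable, a cost and a feasible set, and the agents compete for shared resources. Economic dispatch and cooperative predictive control are typical examples. A distributed algorithm should let each agent compute its own part of a solution through computations whose size does not grow with the network.

Notarnicola and Notarstefano [1] achieve this with Relaxation and Successive Distributed Decomposition (RSDD). Their main theorem assumes convex data, compact local sets, Slater's condition and a fixed connected graph. It also requires diminishing step-sizes and a penalty parameter larger than the $\ell_1$ norm of an optimal multiplier. It concludes that the penalized cost converges to the optimal value and that every limit point of the local solutions is optimal. No running average is needed.

On fixed graphs, later work gave constant-penalty methods [2], $O(1/t)$ rates for averaged iterates [3], and $O(1/\sqrt t)$ last-iterate rates for affine coupling [4]. On time-varying graphs, the methods of [5], [6] require the network to become connected within windows of bounded length, and they recover primal solutions by averaging. The extension of RSDD in [7] assumes that links are drawn at random, independently over time. A recent algorithm for time-varying digraphs is given in [8].

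Average consensus needs much less. With bidirectional links, it converges as soon as the links that appear infinitely often form a connected graph [9], [10]. The two closest optimization results we know under such a condition are the following. Pairwise equalizing [11] treats unconstrained consensus problems with scalar, differentiable, strictly convex costs. Cutting-plane consensus [12] covers nonsmooth constraint-coupled problems and even directed links. However, its agents exchange cuts for a master problem whose dimension grows with the network and whose coordinates are indexed by the agents.

The contribution of this paper is to prove the conclusions of [1] under the sole network assumption that average consensus converges. The agents are anonymous and deterministic, and the dimensions of their messages and local problems do not depend on their number. To our knowledge, this is the first such result for general convex constraint-coupled problems. We also remove the multiplier bound and prove a rate for the iterates themselves. With bounded windows the rate is $t^{-1/2}$ up to logarithms, the order obtained in [6] for running averages. In exchange, the number of vectors stored and sent by an agent grows with time. The growth can be arbitrarily slow, and logarithmic growth suffices for the rate.

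Several ingredients are classical. We use dynamic average tracking [13], the Frank–Wolfe gap [14], thresholds in the spirit of $\varepsilon$-complementary slackness [15], Morrison's least-squares treatment of a cost level [16], and the rule of intersecting intervals from adaptive estimation [17]. Our contribution is to combine and analyze them so that no quantity depends on how long the network takes to mix.

Section II gives the set-up, the algorithm and the main theorem. Section III shows that the agents learn the optimal value, and Section IV completes the proof. Section V specializes the result to undirected graphs with intermittent links.

## II. Distributed Set-up and Optimization Algorithm

### A. Constraint-Coupled Set-up

The $N$ agents want to solve

$$
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^N g_i(x_i)\preceq 0, \tag{1}
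$$

where only agent $i$ knows $X_i\subseteq\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^S$. The order $\preceq$ and the positive part $[\cdot]_+$ are componentwise, and $\|\cdot\|$ is the Euclidean norm.

**Assumption II.1.** The sets $X_i$ are nonempty, compact and convex. The functions $f_i$ and the components of the $g_i$ are convex.

**Assumption II.2.** There are $\bar x_i\in X_i$ and $\bar\sigma>0$ with $\frac1N\sum_i g_i(\bar x_i)\preceq-\bar\sigma\mathbf 1$.

Let $x^\star$ be an optimal solution, $f^\star$ the optimal cost, and $\varphi=f^\star/N$. We write vectors of $\mathbb R^{1+S}$ as $s=(s_0,s_g)$, and we set $e=(1,0)$ and $h_i=(f_i,g_i)$. Fix $B\ge1$ such that $\|h_i\|\le B$ on $X_i$ for all $i$. The agents know none of $B$, $\bar\sigma$ and $\bar x_i$.

At step $t\ge1$, agent $i$ can form the combination $\sum_jW^t_{ij}z_j$ of vectors $z_j$ held by itself and by its current neighbors. Put $\Phi(b,a)=W^b\cdots W^{a+1}$.

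**Assumption II.3.** The matrices $W^t$ are doubly stochastic. For every $a\ge0$, $\Phi(b,a)\to\mathbf 1\mathbf 1^\top/N$ as $b\to\infty$.

This says that average consensus converges from every starting time. Neither its speed nor the size of the positive weights is restricted.

To measure progress, set $t_0=0$. Let $t_{n+1}$ be the first $b>t_n$ for which all entries of $\Phi(b,t_n)$ are at least $1/(2N)$. We call $(t_n,t_{n+1}]$ an *epoch* and write $n(t)=\max\{n:t_n\le t\}$. Then $n(t)\to\infty$. Epochs appear only in the analysis.

### B. Lazy Responses and Level Tracking

The algorithm, abbreviated LRLT, is built from one local operation. A *merit function with constant $L$* is a convex, componentwise nondecreasing function $H:\mathbb R^{1+S}\to\mathbb R$ with an $L$-Lipschitz gradient. For $x\in X_i$ and $p\succeq0$, define the gap

$$
\Gamma_i(x,p)=p^\top h_i(x)-\min_{z\in X_i}p^\top h_i(z).
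$$

The operation $\mathrm{Respond}(x,s;H,\alpha)$ does nothing if $\Gamma_i(x,\nabla H(s))\le\alpha$. Otherwise it makes a *move*, which replaces $(x,s)$ by

$$
x^+\in\arg\min_{z\in X_i}H\big(s-h_i(x)+h_i(z)\big),\qquad s^+=s-h_i(x)+h_i(x^+). \tag{2}
$$

Both minimizations are convex problems in the local variable. The vector $s$ is the agent's estimate of the average cost and resource use in the network.

For $k\ge1$, let $\varepsilon_k=2^{-k}$, $\sigma_k=k\varepsilon_k$ and $\beta_k=2k^2\varepsilon_k$. Define

$$
\pi_k(s)=\frac{[s_g+\sigma_k\mathbf 1]_+}{\varepsilon_k},\qquad 
H_k(s)=s_0+\frac{\varepsilon_k}{2}\|\pi_k(s)\|^2,\qquad 
H_0(u)=\tfrac12\|[u]_+\|^2 .
$$

The function $H_k$ is a merit function with constant $1/\varepsilon_k$ and gradient $(1,\pi_k)$. The function $H_0$ is a merit function with constant $1$ and gradient $[u]_+$. Let $I_k(s)$ be the closed interval with endpoints

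$$
H_k(s)-\sigma_k\|\pi_k(s)\|_1-\beta_k
\qquad\text{and}\qquad
\begin{cases}H_k(s)+\beta_k,& s_g\preceq0,\\ +\infty,&\text{otherwise.}\end{cases} \tag{3}
$$

Each agent keeps a main pair $(x_i,u_i)$, a scalar level $\tau_i$, and auxiliary pairs $(x_{ik},s_{ik})$ called *probes*. Probe $k$ is launched at time $T_k$, where $0=T_1<T_2<\cdots$ are arbitrary integers.

> **Distributed Algorithm LRLT** (agent $i$)
>
> **Initialization:** any $x_i\in X_i$, with $u_i=h_i(x_i)$ and $\tau_i=0$.
>
> **Evolution:** for $t=0,1,2,\dots$
>
> 1. **Mix.** If $t\ge1$, set $u_i\leftarrow\sum_jW_{ij}^tu_j$, and set $s_{ik}\leftarrow\sum_jW^t_{ij}s_{jk}$ for each $k$ with $T_k<t$.
> 2. **Probe.** If $t=T_k$ for some $k$, set $(x_{ik},s_{ik})=(x_i,h_i(x_i))$. For each launched probe $k$, run $\mathrm{Respond}(x_{ik},s_{ik};H_k,\varepsilon_k)$.
> 3. **Select.** Find the largest launched index $\kappa$ for which $\bigcap_{k\le\kappa}I_k(s_{ik})$ is nonempty. Let $F_i$ be the left endpoint of this intersection.
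> 4. **Respond.** Run $\mathrm{Respond}(x_i,u_i;H_0,\|[u_i]_+\|^2/4)$.
> 5. **Reset.** If $|\tau_i-F_i|>\|[u_i]_+\|/4$, set $u_i\leftarrow u_i+(\tau_i-F_i)e$ and $\tau_i\leftarrow F_i$, and then repeat line 4 once.

A superscript $t$ denotes a value at the end of step $t$. The output of agent $i$ is $x_i^t$. It changes only when it is replaced by a solution of (2), so it is never averaged.

We explain the design informally. Probe $k$ estimates $\varphi$ at a fixed accuracy, and its interval eventually contains $\varphi$. An agent cannot tell which probes have converged, and the finest ones may be far off at all times. Line 3 prevents them from overriding the coarser ones. The main pairs then look for a feasible point whose average cost does not exceed the estimated level. This is a least-squares problem, so it has no parameter that must be tuned to the speed of the network. The threshold in line 5 keeps small oscillations of $F_i$ from accumulating.

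**Theorem II.4.** *Let Assumptions II.1–II.3 hold, and let $x^t=(x_1^t,\dots,x_N^t)$ be generated by LRLT. Then:*

*(i) $\sum_if_i(x_i^t)\to f^\star$ and $\big[\sum_ig_i(x_i^t)\big]_+\to0$.*

*(ii) Every limit point of $\{x^t\}$ is a feasible and optimal solution of (1).*

*(iii) Suppose that $T_k\le4^k$ for all $k$. There is a constant $C$, depending only on $N,S,B,\bar\sigma$, such that for all sufficiently large $t$,*

$$
\Big|\sum_if_i(x_i^t)-f^\star\Big|+\Big\|\Big[\sum_ig_i(x_i^t)\Big]_+\Big\|\le C\,\frac{(\log n(t))^{5/2}}{\sqrt{n(t)}} .
$$

We prove the theorem in Section IV-B.

**Remark II.5.** With $T_k=4^{k-1}-1$, a message at time $t$ consists of at most $2+\log_4(t+1)$ vectors in $\mathbb R^{1+S}$. For (i) and (ii), this number may grow as slowly as desired. The time from which (iii) holds may depend on the sequence $\{W^t\}$.

## III. Algorithm Analysis: Lazy Responses and Value Estimation

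From now on, $C$ denotes positive constants that depend only on $N,S,B,\bar\sigma$ and may change from line to line.

### A. Lazy Responses over an Epoch

We first describe a single move. We use the standard bounds for a convex function with an $L$-Lipschitz gradient [18, Theorem 2.1.5]:

$$
\frac1{2L}\|\nabla H(s')-\nabla H(s)\|^2\le H(s')-H(s)-\nabla H(s)^\top(s'-s)\le\frac L2\|s'-s\|^2. \tag{4}
$$

**Lemma III.1.** *Consider a move (2) for a merit function with constant $L$, and let $\Gamma=\Gamma_i(x,\nabla H(s))$. Then:*

*(a) $H(s)-H(s^+)\ge\min\{\Gamma/2,\ \Gamma^2/(8LB^2)\}$;*

*(b) $\Gamma_i(x^+,\nabla H(s^+))=0$;*

*(c) $\|\nabla H(s)-\nabla H(s^+)\|^2\le2L\,(H(s)-H(s^+))$.*

*Proof.* The set $K=s-h_i(x)+h_i(X_i)+\mathbb R_+^{1+S}$ is convex and contains $s$. Since $H$ is nondecreasing, $s^+$ minimizes $H$ over $K$.

Let $z$ attain the minimum in the definition of $\Gamma$, and put $d=h_i(z)-h_i(x)$. For $\theta\in[0,1]$ we have $s+\theta d\in K$, so (4) gives

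$$
H(s^+)\le H(s)-\theta\Gamma+2LB^2\theta^2 .
$$

The choice $\theta=\min\{1,\Gamma/(4LB^2)\}$ proves (a).

By optimality, $\nabla H(s^+)^\top(v-s^+)\ge0$ for all $v\in K$. Taking $v=s^++h_i(z)-h_i(x^+)$ with arbitrary $z\in X_i$ proves (b). Taking $v=s$ and using (4) proves (c). ∎

Write $r_i=[u_i]_+$ for the residual of the main pair. By (b) and the tests in the algorithm, the following hold at the end of every step, for every launched probe:

$$
\Gamma_i\big(x_{ik}^t,\nabla H_k(s_{ik}^t)\big)\le\varepsilon_k,\qquad
\Gamma_i(x_i^t,r_i^t)\le\tfrac14\|r_i^t\|^2,\qquad
|\tau_i^t-F_i^t|\le\tfrac14\|r_i^t\|. \tag{5}
$$

Mixing preserves sums, so we also have

$$
\sum_is_{ik}^t=\sum_ih_i(x_{ik}^t),\qquad \sum_i(u_i^t+\tau_i^te)=\sum_ih_i(x_i^t). \tag{6}
$$

In the next two lemmas, $s_i^t$ stands either for $s_{ik}^t$, with $k$ fixed, or for $u_i^t$.

**Lemma III.2.** *Let $\psi$ be convex, and suppose that no move or reset in $(a,b]$ increases $\psi(s_i)$. Then $\max_i\psi(s_i^t)$ and $\sum_i\psi(s_i^t)$ are nonincreasing for $a\le t\le b$. If $(a,b]$ contains an epoch, then*

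$$
\max_i\psi(s_i^b)\le\frac12\max_i\psi(s_i^a)+\frac1{2N}\sum_i\psi(s_i^a). \tag{7}
$$

*Proof.* Jensen's inequality gives $\psi(s_i^t)\le\sum_jW_{ij}^t\psi(s_j^{t-1})$, which proves the first claim. Iterating, we get $\psi(s_i^b)\le\sum_j\Phi_{ij}(b,a)\psi(s_j^a)$.

Multiplication by a doubly stochastic matrix, on either side, preserves the lower bound $1/(2N)$ on the entries. Hence $\Phi(b,a)-\mathbf 1\mathbf 1^\top/(2N)$ is nonnegative with row sums $1/2$, and (7) follows. ∎

For $p=(p_1,\dots,p_N)$ with mean $\bar p$, let $\operatorname{dis}(p)=(\sum_i\|p_i-\bar p\|^2)^{1/2}$. The next estimate explains why responses are lazy. The number of moves takes the place of the length of the epoch.

**Lemma III.3.** *Let $(a,b]$ be an epoch in which the $s_i$ change only by mixing and by moves for one merit function $H$ with constant $L$. Suppose that each move lowers $H$ by at least $\delta>0$. Put $p_i^t=\nabla H(s_i^t)$ and $\Delta=\sum_iH(s_i^a)-\sum_iH(s_i^b)$. Then*

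$$
\operatorname{dis}(p^a)\le\sqrt{8L/\delta}\,(\Delta+\delta).
$$

*Proof.* For a doubly stochastic matrix $P$, define

$$
d_P(p,p')=\Big(\sum_{i,j}P_{ij}\|p_i'-p_j\|^2\Big)^{1/2}.
$$

If $Q$ is also doubly stochastic, Minkowski's inequality with weights $Q_{ij}P_{jl}$ on triples $(i,j,l)$ gives

$$
d_{QP}(p,p'')\le d_P(p,p')+d_Q(p',p''). \tag{8}
$$

Mixing does not increase $\sum_iH(s_i)$. Therefore the number $m$ of steps in which some agent moves is at most $\Delta/\delta$. Split the epoch into at most $2m+1$ stages. A stage is either the set of moves made in one step, or a maximal run of mixings with no move between them. Assign $P=I$ to a stage of the first kind, and the product of the mixing matrices to a stage of the second kind.

Let $p$ and $p'$ be the gradients before and after a stage, and let $\Delta'$ be the decrease of $\sum_iH(s_i)$ in it. We claim that $d_P(p,p')^2\le2L\Delta'$. For moves, this is Lemma III.1(c). For mixings we have $s_i'=\sum_jP_{ij}s_j$, and (4) yields

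$$
\sum_jP_{ij}H(s_j)\ge H(s_i')+\frac1{2L}\sum_jP_{ij}\|p_i'-p_j\|^2 .
$$

Summing over $i$ proves the claim.

By (8) and the Cauchy–Schwarz inequality, $d_{\Phi(b,a)}(p^a,p^b)^2\le2L(2m+1)\Delta$. The mean minimizes the sum of squared distances, and the entries of $\Phi(b,a)$ are at least $1/(2N)$. Thus

$$
\operatorname{dis}(p^a)^2\le\frac1N\sum_{i,j}\|p_i^b-p_j^a\|^2\le4L\Big(\frac{2\Delta}\delta+1\Big)\Delta\le\frac{8L}\delta(\Delta+\delta)^2 .\qquad∎
$$

The last lemma of this subsection relates agreement of the gradients to optimality.

**Lemma III.4.** *Let $x_i,x_i'\in X_i$ and $p_i\succeq0$, and suppose that $\sum_is_i=\sum_ih_i(x_i)$. With $\bar h'=\frac1N\sum_ih_i(x_i')$,*

$$
\sum_ip_i^\top(s_i-\bar h')\le\sum_i\Gamma_i(x_i,p_i)+\sqrt N\,\big(\max_i\|s_i\|+3B\big)\operatorname{dis}(p).
$$

*If all $p_i$ have the same zeroth component, $\|s_i\|$ may be replaced by $\|s_{i,g}\|$.*

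*Proof.* The vectors $v_i=s_i-h_i(x_i)+h_i(x_i')-\bar h'$ sum to zero. The left side therefore equals

$$
\sum_ip_i^\top\big(h_i(x_i)-h_i(x_i')\big)+\sum_i(p_i-\bar p)^\top v_i .
$$

Bound the first sum by the gaps and the second by the Cauchy–Schwarz inequality. If the zeroth components of the $p_i$ agree, those of the $v_i$ do not contribute. ∎

### B. Estimation of the Optimal Value

In the next two proofs we fix a probe and omit its index $k$. We write $\pi_i=\pi(s_i)$ and $E^t=\sum_iH(s_i^t)$. By (6),

$$
E^t=\sum_if_i(x_i^t)+\frac\varepsilon2\sum_i\|\pi_i^t\|^2. \tag{9}
$$

**Lemma III.5.** *For each $k\ge1$, there is a time after which $\varphi\in I_k(s_{ik}^t)$ for all $i$.*

*Proof.* The quantity $E^t$ is nonincreasing and at least $-NB$. By Lemma III.1(a), each move lowers it by at least $\varepsilon^3/(8B^2)$. So there are finitely many moves. After the last one the $x_i$ are constant, and Assumption II.3 gives $s_i^t\to\bar s=\frac1N\sum_jh_j(x_j)$.

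Let $\bar\pi=\pi(\bar s)$. The gap is continuous in $p$, so we may pass to the limit in (5). Comparing each $x_i$ with $x_i^\star$ and averaging gives

$$
\bar s_0+\bar\pi^\top\bar s_g\le\varepsilon+\frac1N\sum_i\big(f_i(x_i^\star)+\bar\pi^\top g_i(x_i^\star)\big)\le\varphi+\varepsilon .
$$

Since $\bar\pi^\top\bar s_g=\varepsilon\|\bar\pi\|^2-\sigma\|\bar\pi\|_1$, it follows that

$$
H(\bar s)-\sigma\|\bar\pi\|_1\le\varphi+\varepsilon<\varphi+\beta .
$$

By continuity, the left endpoints in (3) are eventually below $\varphi$.

If $\bar s_g\preceq0$, then $(x_1,\dots,x_N)$ is feasible, so $H(\bar s)\ge\bar s_0\ge\varphi$. The right endpoints are then eventually above $\varphi$. Otherwise $\bar s_g$ has a positive component, and the right endpoints are eventually $+\infty$. ∎

For fine probes we can bound both the waiting time and the length of the interval.

**Lemma III.6.** *There are $k_0$ and $C_0$, depending only on $N,S,B,\bar\sigma$, with the following property. Put $n_k=T_k+\lceil C_0k4^k\rceil$. For all $k\ge k_0$, all $t\ge t_{n_k}$ and all $i$, the interval $I_k(s_{ik}^t)$ contains $\varphi$ and has length at most $\eta_k=5k^22^{-k}$.*

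*Proof.* Take $k$ large enough that $\sigma\le\bar\sigma/2$.

*Step 1: a tightened problem.* Let $\varphi_\sigma$ be the minimum of $\frac1N\sum_if_i$ over $\prod_iX_i$ subject to $\frac1N\sum_ig_i+\sigma\mathbf 1\preceq0$. The point $(1-\sigma/\bar\sigma)x^\star+(\sigma/\bar\sigma)\bar x$ is feasible for this problem, so

$$
\varphi\le\varphi_\sigma\le\varphi+2B\sigma/\bar\sigma. \tag{10}
$$

The point $\bar x$ satisfies the tightened constraint with margin $\bar\sigma/2$. By Slater's theorem, there is $\mu\succeq0$ such that

$$
\sum_if_i(z_i)+\mu^\top\sum_i\big(g_i(z_i)+\sigma\mathbf 1\big)\ge N\varphi_\sigma\qquad\text{for all }z_i\in X_i .
$$

Taking $z=\bar x$ gives $\|\mu\|_1\le4B/\bar\sigma$. Now take $z=x^t$. By (6), $\sum_i(g_i(x_i^t)+\sigma\mathbf 1)\preceq\varepsilon\sum_i\pi_i^t$. Together with (9) and $\mu^\top\pi\le\|\mu\|^2+\|\pi\|^2/4$, this yields

$$
E^t\ge N\varphi_\sigma+\frac\varepsilon4\sum_i\|\pi_i^t\|^2-C\varepsilon. \tag{11}
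$$

*Step 2: boundedness.* At launch we have $\max_iH(s_i)\le C/\varepsilon$, and Lemma III.2 preserves this bound. By (9), every component of every $s_{i,g}^t$ is then at most $C$. Their sum over $i$ is bounded by (6), so $\|s_{i,g}^t\|\le C$.

*Step 3: contraction.* Let $n\ge T_k$, so that $t_n\ge T_k$. Put

$$
m_n=\max_iH(s_i^{t_n})-\varphi_\sigma,\qquad a_n=E^{t_n}/N-\varphi_\sigma,\qquad\Delta=E^{t_n}-E^{t_{n+1}} .
$$

Let $x'$ solve the tightened problem. Then $H(\bar h')=\varphi_\sigma$. We use, in order, convexity of $H$, Lemma III.4 with (5), and Lemma III.3 with $L=1/\varepsilon$ and $\delta=\varepsilon^3/(8B^2)$. With $p_i=\nabla H(s_i^{t_n})$, they give

$$
Na_n\le\sum_ip_i^\top(s_i^{t_n}-\bar h')\le N\varepsilon+C\operatorname{dis}(p)\le C\varepsilon+C\Delta/\varepsilon^2 .
$$

Inequality (7) on the following epoch, together with $m_{n+1}\le m_n$, gives

$$
m_n-m_{n+2}\ge\tfrac12(m_n-a_n)+\frac{\Delta}{2N}.
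$$

Both terms on the right are nonnegative. Writing $m_n=(m_n-a_n)+a_n$, we obtain $m_n\le C_1\varepsilon+C_1\varepsilon^{-2}(m_n-m_{n+2})$ for a constant $C_1\ge1$. Equivalently,

$$
m_{n+2}-C_1\varepsilon\le(1-\varepsilon^2/C_1)(m_n-C_1\varepsilon).
$$

Initially $m_n\le C/\varepsilon$. Hence, for a suitable $C_0$, we have $m_{n_k}\le(C_1+1)\varepsilon$. By Lemma III.2,

$$
H(s_i^t)\le\varphi_\sigma+C\varepsilon\qquad\text{for all }i\text{ and all }t\ge t_{n_k}. \tag{12}
$$

*Step 4: the interval.* For $t\ge t_{n_k}$, inequalities (11) and (12) imply $\|\pi_i^t\|\le C$. They also imply

$$
H(s_i^t)=E^t-\sum_{j\ne i}H(s_j^t)\ge\varphi_\sigma-C\varepsilon .
$$

Using (10) and $\sigma=k\varepsilon$, we get

$$
|H(s_i^t)-\varphi|\le Ck\varepsilon,\qquad\sigma\|\pi_i^t\|_1\le Ck\varepsilon,\qquad s_{i,g}^t\preceq(C-k)\varepsilon\mathbf 1 .
$$

Recall that $\beta=2k^2\varepsilon$. For $k$ larger than a constant, the interval (3) is therefore bounded and contains $\varphi$. Its length is at most $4k^2\varepsilon+Ck\varepsilon\le\eta_k$. ∎

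**Proposition III.7.** *There is a finite time $T^\ast$ such that $|F_i^t-\varphi|\le\eta_k$ for all $i$, all $k\ge k_0$ and all $t\ge\max\{T^\ast,t_{n_k}\}$. In particular, $F_i^t\to\varphi$.*

*Proof.* By Lemma III.5, we can choose $T^\ast$ so that the finitely many probes with index below $k_0$ have intervals containing $\varphi$ from then on. The sequence $n_k$ is increasing. Lemma III.6 therefore shows that $\varphi\in\bigcap_{l\le k}I_l(s_{il}^t)$ at the stated times. Thus $\kappa\ge k$ in line 3, and both $F_i^t$ and $\varphi$ lie in $I_k(s_{ik}^t)$. ∎

## IV. Algorithm Analysis: Convergence Proof

It remains to turn convergence of the estimates $F_i^t$ into optimality of the decisions. We have no bound on the total variation of $F_i^t$, and we will not need one.

### A. Preparatory Results

Call $|\tau_i-F_i|$ the *size* of a reset.

**Lemma IV.1.** *A reset of size at most $2\zeta$ can occur only when $\|r_i\|<8\zeta$, and it leaves $\|r_i\|\le10\zeta$. Moreover, suppose that $|\tau_i^a-\varphi|\le\zeta$ and $|F_i^t-\varphi|\le\zeta$ for all $i$ and all $t\ge a$. Then, for all $i$ and all $t\ge a$,*

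$$
|\tau_i^t-\varphi|\le\zeta,\qquad\|r_i^t\|\le\max\{10\zeta,\ \max_j\|r_j^a\|\}.
$$

*Proof.* The first claim follows from the test in line 5 and the fact that $[\cdot]_+$ is nonexpansive.

For the second, a level is only ever replaced by a value of $F_i$, so it stays within $\zeta$ of $\varphi$. All resets then have size at most $2\zeta$. Moves do not increase $\|r_i\|$. Lemma III.2 therefore applies to $\psi(u)=\max\{\|[u]_+\|,10\zeta\}$. ∎

**Lemma IV.2.** *Let $0<\eta\le1\le R$. Suppose that, for all $i$ and all $t\ge t_m$,*

$$
|F_i^t-\varphi|\le\eta,\qquad|\tau_i^t-\varphi|\le R,\qquad\|r_i^t\|\le R .
$$

*There is a constant $C_R$, depending only on $R,N,S,B$, such that*

$$
|\tau_i^t-\varphi|\le6\eta\quad\text{and}\quad\|r_i^t\|\le60\eta\qquad\text{whenever }n(t)\ge m+C_R/\eta^2 .
$$

*Proof.* In this proof, $c,c_0,c_1,C',C''$ are positive constants that depend only on $R,N,S,B$. Call a reset *large* if its size exceeds $2\eta$. After $t_m$, only the first reset of each agent can be large.

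Let $\rho_n=\max_i\|r_i^{t_n}\|$. We claim that if $n\ge m$, $\rho_n\ge20\eta$ and $(t_n,t_{n+2}]$ contains no large reset, then

$$
\rho_{n+2}^2\le\rho_n^2-c\rho_n^4. \tag{13}
$$

Write $\rho=\rho_n$ and $\psi(u)=\max\{\|[u]_+\|,10\eta\}^2$. By Lemma IV.1, no move or reset in these two epochs increases $\psi$. Hence $\psi(u_i)\le\rho^2$ throughout them. We distinguish two cases.

*Case 1: some agent has $\|r_i\|\le\rho/2$ at some moment from the end of step $t_n$ to the end of step $t_{n+1}$.* At the end of the step in which this happens, that agent has $\psi(u_i)\le\rho^2/4$. A full epoch remains before $t_{n+2}$, so (7) gives

$$
\rho_{n+2}^2\le\rho^2-\frac{3\rho^2}{8N}.
$$

Since $\rho\le R$, inequality (13) follows.

*Case 2: all residual norms exceed $\rho/2$ throughout that period.* Since $\rho/2\ge10\eta$, Lemma IV.1 shows that no reset occurs in $(t_n,t_{n+1}]$. Every move has a gap larger than $\rho^2/16$. By Lemma III.1(a) and $\rho\le R$, it lowers $H_0$ by at least $c_0\rho^4$.

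At time $t_n$, apply Lemma III.4 with $s_i=u_i+\tau_ie$, $p_i=r_i$ and $x'=x^\star$. The components of the $s_i$ are bounded above by hypothesis, and their sum is bounded by (6). Hence the $s_i$ are bounded in terms of $R,N,S,B$. We also have $\bar h'\preceq\varphi e$ and $r_i^\top u_i=\|r_i\|^2$. Using (5),

$$
r_i^\top(s_i-\bar h')\ge\|r_i\|^2-\|r_i\|\,|\tau_i-\varphi|\ge\tfrac34\|r_i\|^2-\eta\|r_i\| .
$$

Each gap is at most $\|r_i\|^2/4$, and $\eta\le\|r_i\|/10$. Lemma III.4 thus gives

$$
\tfrac25\rho^2\le\tfrac25\sum_i\|r_i^{t_n}\|^2\le C'\operatorname{dis}(r^{t_n}).
$$

Let $\Delta$ be the decrease of $\sum_iH_0(u_i)$ over $(t_n,t_{n+1}]$. By Lemma III.3,

$$
\rho^2\le C''\big(\Delta/\sqrt\delta+\sqrt\delta\big)\qquad\text{for every }0<\delta\le c_0\rho^4 .
$$

Take $\sqrt\delta=c_1\rho^2$ with $c_1=\min\{\sqrt{c_0},\,1/(2C'')\}$. This gives $\Delta\ge c_1\rho^4/(2C'')$.

At time $t_{n+1}$ we have $\psi(u_i)=2H_0(u_i)$ for every $i$, so the mean of $\psi(u_i)$ is at most $\rho^2-2\Delta/N$. Inequality (7) on the next epoch gives $\rho_{n+2}^2\le\rho^2-\Delta/N$. This proves (13).

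Now let $J=\lceil1/(400c\eta^2)\rceil$, and consider $N+1$ consecutive blocks of $2J$ epochs starting at $t_m$. One of these blocks contains no large reset. In that block, (13) raises $\rho_n^{-2}$ by at least $c$ every two epochs, as long as $\rho_n\ge20\eta$. Hence $\rho_n\le20\eta$ at some time $t_n$ no later than the end of the block.

At that time, (5) gives $|\tau_i-\varphi|\le5\eta+\eta$ for all $i$. Lemma IV.1 with $\zeta=6\eta$ completes the proof. ∎

### B. Proof of Theorem II.4

By Proposition III.7, we have $|F_i^t-\varphi|\le1$ for all $i$ from some time $a$ on. Apply Lemma IV.1 with $\zeta=\max\{1,\max_i|\tau_i^a-\varphi|\}$. It shows that the levels and residuals are bounded. Lemma IV.2 then applies to every $\eta\in(0,1]$, with $m$ large enough. We conclude that $\tau_i^t\to\varphi$ and $r_i^t\to0$.

From (6),

$$
\sum_if_i(x_i^t)-f^\star\le\sum_i\big(\|r_i^t\|+|\tau_i^t-\varphi|\big),\qquad
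\Big\|\Big[\sum_ig_i(x_i^t)\Big]_+\Big\|\le\sum_i\|r_i^t\|. \tag{14}
$$

As in Step 1 of Lemma III.6, now with $\sigma=0$, problem (1) has a multiplier of norm at most $4B/\bar\sigma$. Therefore

$$
f^\star-\sum_if_i(x_i^t)\le\frac{4B}{\bar\sigma}\Big\|\Big[\sum_ig_i(x_i^t)\Big]_+\Big\|. \tag{15}
$$

Statement (i) follows from (14) and (15). Statement (ii) follows from (i), because the $X_i$ are closed and the $h_i$ are continuous.

For (iii), note that from some time on the bounds on $\tau_i^t$ and $r_i^t$ in Lemma IV.2 hold with $R=1$. For all large $k$, Proposition III.7 lets us apply that lemma with $R=1$, $\eta=\eta_k$ and $m=n_k$. We have $T_k\le4^k$ and $\eta_k^{-2}\le4^k$. Hence there is $C_2\ge1$, depending only on $N,S,B,\bar\sigma$, such that the error in (iii) is at most $C\eta_k$ whenever $n(t)\ge C_2k4^k$.

Choose the largest $k$ that satisfies this inequality. It tends to infinity with $t$, and

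$$
k\le\log_4n(t),\qquad2^{-k}\le2\sqrt{C_2(k+1)/n(t)} .
$$

Substituting into $\eta_k=5k^22^{-k}$ proves (iii). ∎

### C. Discussion on the Necessity of a New Algorithm

We show that RSDD itself does not have the property stated in Theorem II.4. In terms of allocations $y_i$ that sum to zero, agent $i$ of RSDD solves

$$
P_i(y_i)=\min\{f_i(x)+M\rho:\ x\in X_i,\ \rho\ge0,\ g_i(x)\preceq y_i+\rho\mathbf 1\}
$$

and obtains a multiplier $\mu_i\in-\partial P_i(y_i)$. Each active link $\{i,j\}$ then transfers $2\gamma(\mu_i-\mu_j)$ from $y_j$ to $y_i$. The step-sizes $\gamma$ are nonnegative, square summable and not summable. We allow them to be indexed either by time or by the number of activations of the link.

**Proposition IV.3.** *There is a three-agent linear program satisfying Assumptions II.1 and II.2 with the following property. For every $M>2$ and every such step-size rule, some schedule activates both links of the path $1$–$2$–$3$ infinitely often, and RSDD started from $y=0$ has a limit point that is not optimal.*

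*Proof.* Take $X_1=X_3=[-1,1]$, $X_2=\{0\}$ and $g_i(x)=x$. Let $f_1(x)=-x$, $f_2=0$ and $f_3(x)=-2x$. The unique solution is $(-1,0,1)$, and the optimal multipliers form the interval $[1,2]$.

We have $P_2(y)=M[-y]_+$. For $|y|\le1$, we have $P_1(y)=-y$ and $P_3(y)=-2y$, both attained only at $x=y$.

Suppose that only the link $\{2,j\}$ is active and that $c=y_2+y_j$ satisfies $|c|<1$. RSDD is then the subgradient method for the Lipschitz convex function $y_2\mapsto P_2(y_2)+P_j(c-y_2)$, whose unique minimizer is $0$. With bounded subgradients and these step-sizes, the subgradient method converges to a minimizer [19, Proposition 3.2.6]. So $y_2\to0$ if the link stays active.

Activate the two links in alternating nonempty bursts, and end the $m$-th burst when $|y_2|\le2^{-m-4}$. That burst changes $y_j$ by at most $3\cdot2^{-m-4}$. By induction, $|y_1|,|y_3|\le3/16$ at the end of every burst, which also keeps $|c|<1$. Thus $|x_3|\le3/16$ infinitely often. ∎

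## V. Application to Networks with Intermittent Links

Let $\mathcal G^1,\mathcal G^2,\dots$ be arbitrary undirected graphs on the agents, with degrees $d_i^t$. We use the Metropolis weights $W_{ij}^t=1/(1+\max\{d_i^t,d_j^t\})$ on links and put the remaining mass on the diagonal. Let $\mathcal G^\infty$ be the graph of links that appear infinitely often. Call a time interval a *window* if the union of its graphs is connected, and let $w(t)$ be the largest number of disjoint windows in $(0,t]$.

**Corollary V.1.** *If $\mathcal G^\infty$ is connected, Assumption II.3 holds. Theorem II.4 then applies to LRLT started at any time, and the bound in (iii) holds with $w(t)$ in place of $n(t)$. If $\mathcal G^\infty$ is disconnected, there is a starting time from which no distributed algorithm satisfies (ii) on all problems that obey Assumptions II.1 and II.2.*

*Proof.* For sufficiency we use the cut argument of [20]. Let $z\in\mathbb R^N$ be nonzero with zero mean at the start of a window. Two consecutive sorted entries of $z$ differ by some $\gamma\ge\|z\|/N^{3/2}$. This gap splits the agents into two groups. Their values stay at least $\gamma$ apart until a link $\{i,j\}$ first joins the groups. At that step $W_{ii},W_{ij}\ge1/N$, so

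$$
\|z\|^2-\|Wz\|^2=\sum_{l,l'}W_{ll'}\big(z_{l'}-(Wz)_l\big)^2\ge\frac{\gamma^2}{2N}.
$$

Each window therefore multiplies $\|z\|^2$ by at most $1-1/(2N^4)$. There are infinitely many disjoint windows, so Assumption II.3 holds.

Over any interval that contains $\ell=\lceil4N^4\ln(2N)\rceil$ disjoint windows, we have $\|\Phi-\mathbf 1\mathbf 1^\top/N\|_2\le1/(2N)$. All entries of $\Phi$ are then at least $1/(2N)$. Hence $n(t)\ge\lfloor w(t)/\ell\rfloor$, which gives the rate.

If $\mathcal G^\infty$ is disconnected, then after some time no link joins a certain group of agents to the rest. Start the algorithm at that time, and pick $i$ inside the group and $j$ outside it. Let $X_i=X_j=[0,1]$, $g_i(x)=g_j(x)=x-\frac12$ and $f_i(x)=-2x$. Give all other agents zero data. The optimal $x_i$ is $1$ when $f_j(x)=-x$, and it is $0$ when $f_j(x)=-3x$. Agent $i$ receives the same information in both cases, so (ii) fails in one of them. ∎

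The corollary covers the fixed graphs of [1], pairwise gossip in any order with connected $\mathcal G^\infty$, and the schedules of Proposition IV.3. For random links it applies to each realization separately, so no independence or stationarity is required.

## VI. Conclusions

We have shown that anonymous agents can solve a nonsmooth convex constraint-coupled problem, without averaging their decisions, on any network on which average consensus converges. For undirected links, the resulting connectivity condition is necessary and sufficient. The algorithm first estimates the optimal value and then seeks a feasible point that attains it. Lazy responses make both tasks insensitive to the length of the epochs.

Two questions remain open. We do not know whether a comparably simple method can work with a bounded number of probes. We also do not claim that the exponent $1/2$ is optimal, since faster rates are known on fixed graphs.

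## References

[1] I. Notarnicola and G. Notarstefano, "Constraint coupled distributed optimization: a relaxation and duality approach," arXiv:1711.09221, 2017.

[2] A. Falsone and M. Prandini, "Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints," *Automatica*, vol. 157, 2023.

[3] X. Wu, H. Wang, and J. Lu, "Distributed optimization with coupling constraints," arXiv:2102.12989, 2021.

[4] C. Qiu and Z. Lin, "Non-ergodic convergence algorithms for distributed consensus and coupling-constrained optimization," arXiv:2511.19714, 2025.

[5] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, vol. 84, 2017.

[6] D. Mateos-Núñez and J. Cortés, "Distributed saddle-point subgradient algorithms with Laplacian averaging," *IEEE Trans. Autom. Control*, vol. 62, 2017.

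[7] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," *Automatica*, vol. 131, 2021.

[8] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[9] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[10] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. IEEE CDC-ECC*, 2005.

[11] J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow, "Gossip algorithms for convex consensus optimization over networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, 2014.

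[13] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[14] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[15] D. P. Bertsekas, "The auction algorithm: a distributed relaxation method for the assignment problem," *Ann. Oper. Res.*, vol. 14, 1988.

[16] D. D. Morrison, "Optimization by least squares," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[17] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] D. P. Bertsekas, *Convex Optimization Algorithms*. Athena Scientific, 2015.

[20] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.
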